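\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lw}{\mathrm{LW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}

\begin{document}
\title{Auctions with Concave Externalities on Budgets:
A Tight Ratio for the Homogeneous Case and a Constant Ratio for the Heterogeneous Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Auctions with Concave Externalities on Budgets}
\institute{}
\maketitle

\begin{abstract}
We consider the sale of one divisible item to bidders whose budgets grow with
the amounts their competitors win. For budgets that are public multiples of the
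competitors' total share, Zheng, Cheng, Xu and Deng gave a truthful mechanism
that obtains $1/3$ of the optimal liquid welfare. They showed that $1/2$ cannot
be exceeded, and left the gap open.

We close the gap with a deterministic, truthful and individually rational
$1/2$-approximation. The mechanism clears a fictitious market containing two
copies of the item and then halves every share. It works whenever each budget
is a public, continuous, concave and non-decreasing function of the competitors'
total share. In the original linear model the ratio $1/2$ is attained even if
the budget multipliers are private, provided that truthfulness and individual
rationality are required only in expectation over random payments. We also treat
heterogeneous externalities. For linear valuations and arbitrary public budgets
that are continuous, concave and non-decreasing in the whole allocation vector,
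we give a deterministic truthful $1/9$-approximation, with no claim of
computational efficiency. If these budgets are linear in the competitors'
shares, we obtain $1/8$ with a polynomial-time allocation rule.
\end{abstract}

\section{Introduction}

The amount a bidder is prepared to spend in an auction need not be fixed in
advance. A firm that sees its rivals secure a large part of a scarce resource may
release more money to keep up with them. Zheng, Cheng, Xu and Deng~\cite{ZCXD}
modeled this effect as an \emph{allocation externality on budgets}. In their
model one divisible item is sold, and bidder $i$ has a private valuation $v_i$
per unit and the budget $\alpha_i\sum_{j\ne i}x_j$. Here $x_j$ is the share of
bidder $j$, and the impact factor $\alpha_i$ is public. Efficiency is measured by
liquid welfare~\cite{DPL}, which counts each bidder's value only up to her budget.

Such externalities set efficiency against incentives. A bidder with a very high
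valuation should receive little, so that her competitors' shares give her a large
budget. A truthful mechanism, however, cannot reduce her share when she raises
her bid. The main theorem of~\cite{ZCXD} is that a truthful and individually
rational mechanism can still obtain $1/3$ of the optimal liquid welfare. That
paper also proves an upper bound of $1/2$ and asks for the gap to be closed. It
names two further directions: heterogeneous externalities, and externalities that
act on valuations as well as budgets. We determine the optimal ratio and give
results in both further directions.

\subsection{Our Contributions}

Throughout, there is one divisible item and there are $n\ge2$ bidders. All budget
and value functions are continuous and non-negative.

\begin{itemize}
\item We give a deterministic, truthful and individually rational mechanism with
ratio $1/2$ (Theorem~\ref{thm:main}), which matches the upper bound
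of~\cite{ZCXD}. The guarantee holds for all public budgets that are concave and
non-decreasing in the competitors' total share. It also allows values with a
public concave shape and with positive homogeneous externalities, as long as a
bidder weakly prefers holding a unit to seeing a competitor hold it.
Randomization does not improve the ratio for any $n$ (Lemma~\ref{lem:upper}).

\item In the model of~\cite{ZCXD}, we obtain the ratio $1/2$ even when both $v_i$
and $\alpha_i$ are private (Theorem~\ref{thm:private}). The allocation is still
deterministic and truthful bidders never exceed their budgets. The payments are
random, and truthfulness and individual rationality hold in expectation.

\item We allow each budget to be any public, concave and non-decreasing function
of the whole allocation, with linear valuations. We give a deterministic, truthful
and individually rational mechanism with ratio $1/9$; it averages over
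exponentially many sets of bidders. For budgets $\sum_{j\ne i}\alpha_{ij}x_j$ with
public $\alpha_{ij}\ge0$, we obtain $1/8$ with a polynomial-time allocation rule
(Theorem~\ref{thm:het}). We do not claim that these two constants are tight.
\end{itemize}

\subsection{Related Work}

\paragraph{Mechanism Design with Budget Constraints.}
Dobzinski, Lavi and Nisan~\cite{DLN} gave a truthful Pareto-optimal clinching
auction for fixed public budgets, and proved that no deterministic auction has
these properties for private budgets. Bhattacharya et al.~\cite{BCMX} circumvented
this impossibility by charging the entire reported budget with a suitable
probability, which deters overstatement. Theorem~\ref{thm:private} uses their
payment lottery. Goel, Mirrokni and Paes Leme~\cite{GMP} let the ability to pay be
a concave increasing function of a bidder's own allocation, independent of what
the others receive.

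\paragraph{Efficiency Metrics in Auctions with Budget Constraints.}
Dobzinski and Paes Leme~\cite{DPL} proposed liquid welfare as an objective. For
fixed public budgets and linear valuations, they showed that allocating at a
market-clearing price and charging Myerson payments gives the ratio $1/2$. Lu and
Xiao~\cite{LX} obtained $(\sqrt5-1)/2$ in that setting. See~\cite{KST} for recent
work on liquid welfare in auctions with budgets. Guarantees for fixed budgets do
not transfer to our setting, as the upper bound of $1/2$ shows. All our mechanisms
nevertheless build on the uniform-price idea of~\cite{DPL}. Scaling down the
solution of a relaxed problem is also a familiar device; see, for
example,~\cite{LS}.

\paragraph{Auctions with Externalities.}
Externalities on bidders' valuations have long been studied, notably by Jehiel,
Moldovanu and Stacchetti~\cite{JMS}. The work closest to ours is~\cite{ZCXD}, whose
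ratio $1/3$ is, to our knowledge, the best previous guarantee for externalities
on budgets. Its mechanism is a uniform-price auction in which demands are
truncated at $1/2$. Section~\ref{sec:design} shows that the ratio $1/3$ is exact
for that mechanism, so a different allocation rule is needed.

\paragraph{Impartial Selection.}
Under heterogeneous externalities, a bid acts like a vote for the competitors
whose shares raise the bidder's budget. This resembles impartial selection, where
an agent must not influence her own chance of being chosen. We borrow from Alon et
al.~\cite{AFPT} the idea of listening only to a random half of the agents; see
also~\cite{FK}, and~\cite{CKM} for weighted votes. In our problem the voters must
also receive part of the item, and pay for it out of budgets that the outcome
itself creates.

\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:hom} contains the
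$1/2$-approximation, its extension to private impact factors, and the upper bound.
Section~\ref{sec:het} treats heterogeneous externalities, and
Section~\ref{sec:conc} lists open questions. Proofs omitted from the main text
are in the appendix.

\section{Preliminaries}\label{sec:prelim}

One divisible item is sold to bidders $[n]=\{1,\dots,n\}$, where $n\ge2$. For a
non-negative vector $\vx$, write $|\vx|=\sum_ix_i$. An \emph{allocation} is a vector
$\vx\ge0$ with $|\vx|\le1$. We write $s_i=\sum_{j\ne i}x_j$ for the share of $i$'s
competitors. Bidder $i$ has a private \emph{valuation} $v_i\ge0$. Her value for
$\vx$ is $v_iw_i(\vx)$ and her \emph{budget} is $B_i(\vx)$. The functions $w_i$ and
$B_i$ are continuous and non-negative, and they are public except in
Theorem~\ref{thm:private}. If she pays $p_i$, her utility is $v_iw_i(\vx)-p_i$ when
$p_i\le B_i(\vx)$, and $-\infty$ otherwise. We consider three models.

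\begin{itemize}
\item \emph{The linear model}~\cite{ZCXD}. Here $w_i(\vx)=x_i$ and
$B_i(\vx)=\alpha_is_i$, with $\alpha_i>0$.

\item \emph{The homogeneous model.} Here $B_i(\vx)=\varphi_i(s_i)$ and
$w_i(\vx)=h_i(x_i,s_i)$, where $h_i$ is non-decreasing in its second argument. The
functions $\varphi_i$ and $g_i(y):=h_i(y,1-y)$ are concave, non-decreasing and not
identically zero on $[0,1]$. Examples are $\varphi_i(s)=\beta_i+\alpha_is$ or
$\min\{\alpha_is,\beta_i\}$, and $h_i(y,s)=y$ or $\sqrt{y+\theta_is}$ with
$\theta_i\in[0,1]$.

\item \emph{The heterogeneous model.} Here $w_i(\vx)=x_i$, and $B_i$ is concave
and non-decreasing in every coordinate.
\end{itemize}
Each of the last two models contains the first. A \emph{mechanism} maps a profile
of bids to an allocation and payments.

\begin{definition}[Truthfulness and Individual Rationality]
A mechanism is \emph{truthful} if, whatever the others report, each bidder
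maximizes her utility by reporting her private information correctly. It is
\emph{individually rational} if doing so always gives her non-negative utility.
\end{definition}

For a randomized mechanism, these properties hold \emph{in expectation} if they
hold for expected utilities. Exceeding the budget with positive probability gives
expected utility $-\infty$.

\begin{definition}[Liquid Welfare]
The liquid welfare of an allocation $\vx$ is
\[
\lw(\vx)=\sum_{i\in[n]}\min\{v_iw_i(\vx),B_i(\vx)\}.
\]
\end{definition}

Let $\opt$ be the maximum of $\lw$ over all allocations, and let $\alg$ be the
(expected) liquid welfare of a mechanism under truthful reports. The mechanism is
a \emph{$\rho$-approximation} if $\alg\ge\rho\cdot\opt$ on every instance.

For an allocation rule $\vx(\cdot)$, the \emph{Myerson payments} are
\begin{equation}\label{eq:pay}
p_i(\vv)=\int_0^{v_i}\big[w_i(\vx(\vv))-w_i(\vx(t,\vv_{-i}))\big]\,dt .
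\end{equation}
By Myerson's Lemma (Lemma~\ref{lem:myerson}), they give a truthful and
individually rational mechanism under two conditions. The first is
\emph{monotonicity}: $w_i(\vx(\vv))$ is non-decreasing in $v_i$. The second is
\emph{budget feasibility}: $p_i(\vv)\le B_i(\vx(\vv))$ for all $i$ and $\vv$.

\section{A $1/2$-Approximation Truthful Mechanism}\label{sec:hom}

This section proves our main result.

\begin{theorem}\label{thm:main}
In the homogeneous model, and in particular in the linear model, there is a
deterministic, truthful and individually rational mechanism that is a
$1/2$-approximation for liquid welfare.
\end{theorem}

\subsection{Mechanism Design}\label{sec:design}

For $y\in[0,1]$, define
\[
c_i(y)=\varphi_i(1-y),\qquad f_i(y)=\min\{v_ig_i(y),c_i(y)\}.
\]
If the whole item is allocated and bidder $i$ receives $y$, then $c_i(y)$ is her
budget and $f_i(y)$ is her contribution to liquid welfare. The function $c_i$ is
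non-increasing, and $f_i$ is continuous, concave and non-negative. Since
$s_i\le1-x_i$, every allocation satisfies
\begin{equation}\label{eq:sep}
\lw(\vx)\le\sum_if_i(x_i),\qquad\text{with equality if }|\vx|=1.
\end{equation}

The \emph{upper demand} and the \emph{lower demand} of bidder $i$ at a price
$q\ge0$ are
\[
D_i(q)=\max\{y\in[0,1]: f_i(y)\ge qy\},\qquad d_i(q)=\lim_{r\downarrow q}D_i(r).
\]
By concavity, $\{y:f_i(y)\ge qy\}$ is the interval $[0,D_i(q)]$. For $q>0$ this
interval is the intersection of the corresponding intervals at all lower prices.
Hence $D_i$ is non-increasing and left-continuous. Moreover, $D_i(0)=1$ and
$D_i(q)\le\varphi_i(1)/q$ for $q>0$. If $y>d_i(q)$, then $f_i(y)<ry$ for every
$r>q$. Therefore
\begin{equation}\label{eq:sign}
f_i(y)\ge qy\ \text{ for }y\le D_i(q),\qquad
f_i(y)\le qy\ \text{ for }y>d_i(q).
\end{equation}

\begin{mechanism}[Uniform Price Auction with Halved Demands]\label{mech:half}
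\begin{enumerate}
\item Let $q=\max\{r\ge0:\sum_iD_i(r)\ge2\}$.
\item Start with $z_i=d_i(q)$ for every $i$. For $i=1,\dots,n$ in turn, raise $z_i$
until $z_i=D_i(q)$ or $|\vz|=2$. The order of the bidders is fixed independently of
the bids.
\item Allocate $\vx=\vz/2$ and charge the payments~\eqref{eq:pay}.
\end{enumerate}
\end{mechanism}

The set in Step~1 contains $0$ because $n\ge2$. It is bounded, and it contains its
supremum by left-continuity. The choice of $q$ gives
$\sum_id_i(q)\le2\le\sum_iD_i(q)$. Thus Step~2 ends with $|\vz|=2$, and the whole
item is allocated. Explicitly,
\begin{equation}\label{eq:z}
z_i=\min\Big\{D_i(q),\ \max\Big\{d_i(q),\
2-\sum_{j<i}D_j(q)-\sum_{j>i}d_j(q)\Big\}\Big\}.
\end{equation}

In the linear model, $D_i(q)=\alpha_i/(\alpha_i+q)$ for $q\le v_i$, and $D_i(q)=0$
for $q>v_i$. So a bidder with $v_i>q$ receives
\[
x_i=\frac{\alpha_i}{2(\alpha_i+q)},
\]
a bidder with $v_i<q$ receives nothing, and the bidders with $v_i=q$ share the
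remainder.

\paragraph{The Role of Halving.}
The mechanism of~\cite{ZCXD} uses the demand
$\min\{\alpha_i/(\alpha_i+q),1/2\}$, which reduces only the large demands. This can
exclude a valuable bidder. Take valuations $(M,M,1)$ and impact factors $(1,1,M)$,
with $M\ge2$. That mechanism allocates $(1/2,1/2,0)$ and has liquid welfare $1$.
The allocation $(1,1,M-1)/(M+1)$ has liquid welfare $(3M-1)/(M+1)$, which tends to
$3$. So the analysis in~\cite{ZCXD} is tight. Mechanism~\ref{mech:half} reduces all
demands in the same proportion. This places $x_i$ at the midpoint of an interval
on which the concave function $f_i(y)-qy$ is non-negative, and such a function
attains at least half of its maximum at the midpoint.

\subsection{Theoretical Guarantees of the Mechanism}

We first state the two properties needed for Myerson's Lemma. They are proved in
Appendices~\ref{app:mono} and~\ref{app:budget}.

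\begin{lemma}[Monotonicity]\label{lem:mono}
Suppose the data of bidder $i$ change so that $f_i$ weakly increases at every
point, while the data of the other bidders stay fixed. Then neither $q$ nor $x_i$
decreases. In particular, $w_i(\vx(\vv))=g_i(x_i(\vv))$ is non-decreasing in $v_i$.
\end{lemma}

\begin{lemma}[Budget Feasibility]\label{lem:budget}
Mechanism~\ref{mech:half} satisfies $p_i\le2qx_i\le B_i(\vx)$ for every $i$.
\end{lemma}

The welfare guarantee follows from the midpoint property.

\begin{lemma}[$1/2$-Approximation]\label{lem:approx}
Mechanism~\ref{mech:half} satisfies $\alg\ge(\opt+q)/2$.
\end{lemma}

\begin{proof}
Let $e_i(y)=f_i(y)-qy$. Since $d_i(q)\le z_i\le D_i(q)$, \eqref{eq:sign} shows that
$e_i\ge0$ on $[0,z_i]$ and $e_i\le0$ on $(z_i,1]$. For $y\le z_i$, concavity gives
\[
2e_i(z_i/2)\ge e_i(y)+e_i(z_i-y)\ge e_i(y).
\]
For $y>z_i$, we have $2e_i(z_i/2)\ge0\ge e_i(y)$. Hence $2e_i(x_i)\ge e_i(y)$ for
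all $y\in[0,1]$.

Let $\vx^*$ be an optimal allocation. Using~\eqref{eq:sep}, $|\vx|=1$ and
$|\vx^*|\le1$, we get
\[
2(\alg-q)=2\sum_ie_i(x_i)\ge\sum_ie_i(x_i^*)\ge\opt-q,
\]
which is the claim.\qed
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:mono}--\ref{lem:approx} and
Lemma~\ref{lem:myerson}.

\subsection{Private Impact Factors}

Suppose that in the linear model each bidder reports an impact factor $a_i>0$
together with her bid. Run Mechanism~\ref{mech:half} on the reports, obtaining
$\vx$ and payments $p_i$. The reported budget $\widehat B_i=a_i(1-x_i)$ is positive
because $x_i\le1/2$, and $0\le p_i\le\widehat B_i$ by Lemmas~\ref{lem:mono}
and~\ref{lem:budget}. Following~\cite{BCMX}, charge bidder $i$ the amount
$\widehat B_i$ with probability $p_i/\widehat B_i$, and nothing otherwise.

\begin{theorem}\label{thm:private}
In the linear model with private valuations and private impact factors, this
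mechanism is truthful and individually rational in expectation. Under truthful
reports, every realization respects all budgets and has liquid welfare at least
$\opt/2$.
\end{theorem}

Lemma~\ref{lem:mono} shows that understating $\alpha_i$ does not help, and the
lottery deters overstating it whenever $p_i>0$. The argument of~\cite{BCMX}
requires every winner to pay a positive amount, whereas our mechanism sometimes
gives shares away. Appendix~\ref{app:private} gives the full proof, including this
case.

\subsection{Upper Bound on the Approximation Ratio}

The bound $1/2$ is due to Zheng et al.~\cite{ZCXD}, who prove it with two bidders.
We include a short version of their argument to record that it covers every $n$
and randomized mechanisms.

\begin{lemma}[$1/2$-Approximation Upper Bound, after~\cite{ZCXD}]\label{lem:upper}
Fix $n\ge2$. In the linear model, no mechanism that is truthful and individually
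rational in expectation is a $\rho$-approximation with $\rho>1/2$.
\end{lemma}

\begin{proof}
Let all impact factors be $1$, and let $\vv=(t,0,\dots,0)$. Then $\opt=t/(1+t)$. If
$\xi(t)$ is the expected share of bidder $1$, then
$\alg\le\min\{t\xi(t),1-\xi(t)\}$. For $0<\varepsilon<1$, a $\rho$-approximation
therefore has
\[
\xi(\varepsilon)\ge\frac{\rho}{1+\varepsilon},\qquad
1-\xi(1/\varepsilon)\ge\frac{\rho}{1+\varepsilon}.
\]
By Lemma~\ref{lem:myerson}, $\xi(\varepsilon)\le\xi(1/\varepsilon)$. Hence
$2\rho\le1+\varepsilon$ for every such $\varepsilon$.\qed
\end{proof}

\begin{remark}
Concavity cannot simply be dropped from Theorem~\ref{thm:main}. In the instance
above, give bidder $1$ the budget $s_1^k$. Then $\opt/t\to1$ as $t\to0$, and
$\opt\to1$ as $t\to\infty$. For a deterministic mechanism,
$\alg\le\min\{t\xi(t),(1-\xi(t))^k\}$, so monotonicity forces $\rho\le(1-\rho)^k$.
No positive $\rho$ satisfies this for all $k$.
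\end{remark}

\section{Truthful Mechanisms for Heterogeneous Externalities}\label{sec:het}

When budgets depend on which competitor holds the item, liquid welfare no longer
separates as in~\eqref{eq:sep}. There is also a new obstacle to monotonicity. A
bidder may hold a large share only because this raises other bidders' budgets.
When she bids more, it may become efficient to move that share to the competitors
who raise hers. A constant ratio is possible nonetheless.

\begin{theorem}\label{thm:het}
In the heterogeneous model:
\begin{enumerate}
\item[(a)] There is a deterministic, truthful and individually rational mechanism
that is a $1/9$-approximation for liquid welfare.
\item[(b)] If $B_i(\vx)=\sum_{j\ne i}\alpha_{ij}x_j$ with $\alpha_{ij}\ge0$, there is
such a mechanism with ratio $1/8$ whose allocation is computable in polynomial
time on rational inputs.
\end{enumerate}
\end{theorem}

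We prove part~(a) here and part~(b) in Appendix~\ref{app:linear}.

\subsection{Mechanism Design}

We split an allocation into a vector $\vy$ of \emph{purchases} and a vector $\vz$
of \emph{gifts}. Fix $a>0$ and a non-empty compact set $\cO$, independent of the
bids, of pairs $(\vy,\vz)\ge0$ with $|\vy|=a$ and $|\vy+\vz|\le1$. The pairs that
can be sold at price $r\ge0$ form the set
\[
K(\vv,r)=\big\{(\vy,\vz)\in\cO:\
ry_i\le\min\{v_iy_i,B_i(\vy+\vz)\}\text{ for all }i\big\}.
\]
This set shrinks as $r$ grows, and it grows with the bids.

The \emph{highest-price rule} for $\cO$ sets
$q=q(\vv)=\max\{r\ge0:K(\vv,r)\ne\emptyset\}$. The maximum exists because the
feasible triples $(r,\vy,\vz)$ form a non-empty closed set on which
$r\le\max_iv_i$. Clearly $q(\vv)$ is non-decreasing in every bid. If $q=0$, the rule
returns $\vy=\vz=0$. Otherwise, let $M=\{i:v_i=q\}$, listed by increasing index.
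The rule returns the pair in the compact set $K(\vv,q)$ that lexicographically
minimizes
\[
\big((y_i)_{i\in M},\ \vy,\ \vz\big).
\]
In both cases $q|\vy|=qa$. The following lemma is proved in
Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:rule}
The highest-price rule has the following properties for every bidder $i$.
\begin{enumerate}
\item[(i)] The purchase $y_i(\vv)$ is non-decreasing in $v_i$.
\item[(ii)] $\int_0^{v_i}[y_i(\vv)-y_i(t,\vv_{-i})]\,dt\le q(\vv)y_i(\vv)$.
\item[(iii)] If $y_i(\vv)=0$, the rule returns the same pair on $(0,\vv_{-i})$ as on
$\vv$.
\end{enumerate}
\end{lemma}

For $A\subseteq[n]$, let $\vv_A$ be the profile in which all bids outside $A$ are
replaced by zero. Write $A-i$ for $A\setminus\{i\}$.

\begin{mechanism}[Averaged Highest-Price Auction]\label{mech:het}
Let
\[
\cO=\{(\vy,\vz)\ge0:\ |\vy|=1/3,\ |\vz|\le1/3,\ y_iz_i=0\text{ for all }i\}.
\]
Let $q(A)$, $\vy(A)$ and $\vz(A)$ be the result of the highest-price rule on
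$\vv_A$. With $\E$ denoting the average over all $2^n$ sets $A$, allocate
\[
x_i=\E\big[y_i(A)+z_i(A-i)\big]
\]
and charge the payments~\eqref{eq:pay}.
\end{mechanism}

The mechanism outputs the average itself, so it is deterministic. It does not
oversell: $\E[z_i(A-i)]=2\E[z_i(A)\mathbf 1_{i\notin A}]\le2\E[z_i(A)]$, and hence
$|\vx|\le1/3+2/3=1$.

\paragraph{The Role of the Gifts.}
The gift to bidder $i$ is computed with her bid removed, so it does not affect her
incentives. By Lemma~\ref{lem:rule}(iii), removing her bid never reduces her gift.
The budgets on which the purchases rely are therefore preserved. Averaging over
$A$ limits the cost of this device to a factor of two in the amount given away.

\subsection{Theoretical Guarantees of the Mechanism}

Let $F_i(\vx)=\min\{v_ix_i,B_i(\vx)\}$. This function is concave and non-decreasing
in $\vx$.

\begin{lemma}[Monotonicity and Budget Feasibility]\label{lem:hetic}
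Mechanism~\ref{mech:het} is monotone and budget feasible, and
$\alg\ge\E[q(A)]/3$.
\end{lemma}

\begin{proof}
The term $z_i(A-i)$ does not depend on $v_i$, and $y_i(A)=0$ when $i\notin A$. So
Lemma~\ref{lem:rule}(i) gives monotonicity, and Lemma~\ref{lem:rule}(ii) gives
$p_i\le\E[q(A)y_i(A)]$.

If $z_i(A)>0$, then $y_i(A)=0$ by the definition of $\cO$, and so $z_i(A-i)=z_i(A)$
by Lemma~\ref{lem:rule}(iii). Thus $z_i(A-i)\ge z_i(A)$ always holds, and
$\vx\ge\E[\vy(A)+\vz(A)]$. Jensen's inequality and the definition of $K$ now give
\begin{equation}\label{eq:jensen}
B_i(\vx)\ge F_i(\vx)\ge\E\big[F_i(\vy(A)+\vz(A))\big]\ge\E[q(A)y_i(A)]\ge p_i .
\end{equation}
Summing the bound on $F_i(\vx)$ over $i$ yields $\alg\ge\E[q(A)]/3$.\qed
\end{proof}

\begin{lemma}[Average Price]\label{lem:price}
In Mechanism~\ref{mech:het}, $\E[q(A)]\ge\opt/3$.
\end{lemma}

\begin{proof}
Fix an optimal allocation $\vx^*$. Let $\ell_i=F_i(\vx^*)$,
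$\ell(T)=\sum_{i\in T}\ell_i$ and $N=\{i:\ell_i>0\}$. For $i\in N$, put
$r_i=\ell_i/x_i^*$, so that $0<r_i\le v_i$.

We first show that
\begin{equation}\label{eq:T}
q(A)\ge\min\Big\{\ell(T),\ \min_{i\in T}r_i\Big\}
\qquad\text{for every non-empty }T\subseteq A\cap N.
\end{equation}
Denote the right-hand side by $r$. For $i\in T$, the interval
$[x_i^*/3,\ \ell_i/(3r)]$ is non-empty because $r\le r_i$. The left endpoints sum
to at most $1/3$, and the right endpoints sum to at least $1/3$. So we can choose
$y_i$ in these intervals with sum $1/3$. Set $z_i=0$ for $i\in T$, and set $y_i=0$
and $z_i=x_i^*/3$ for $i\notin T$. Then $(\vy,\vz)\in\cO$ and
$\vy+\vz\ge\vx^*/3$. Since $B_i$ is non-decreasing, concave and non-negative, every
$i\in T$ satisfies
\[
B_i(\vy+\vz)\ge B_i(\vx^*)/3\ge\ell_i/3\ge ry_i .
\]
Also $v_i\ge r$ for $i\in T$. Thus $(\vy,\vz)\in K(\vv_A,r)$, which
proves~\eqref{eq:T}.

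Next we show that, for every $A$,
\begin{equation}\label{eq:loo}
\ell(A)\le q(A)+\sum_{i\in A}x_i^*\,q(A-i).
\end{equation}
This is trivial if $A\cap N=\emptyset$. Otherwise, list $A\cap N$ in
non-increasing order of $r_i$, and let $H_i$ be the set of bidders listed before
$i$.

\smallskip\noindent{\bf Case 1:} $\ell(H_i)+\ell_i\le r_i$ for every listed $i$.
Then~\eqref{eq:T} with $T=A\cap N$ gives $q(A)\ge\ell(A)$.

\smallskip\noindent{\bf Case 2:} some listed bidder $m$ has
$\ell(H_m)+\ell_m>r_m$. Take the first such $m$. Then
$q(A)\ge q(A-m)\ge\ell(H_m)$. This is trivial if $H_m$ is empty, and otherwise
follows from~\eqref{eq:T} with $T=H_m$. Applying~\eqref{eq:T} with
$T=H_m\cup\{m\}$ gives $q(A)\ge r_m$. It also gives $q(A-j)\ge r_m\ge r_j$ for every
$j$ listed after $m$, so these bidders satisfy $\ell_j\le x_j^*q(A-j)$. Finally,
\[
\ell(H_m)+\ell_m=(1-x_m^*)\ell(H_m)+x_m^*r_m+x_m^*\ell(H_m)
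\le q(A)+x_m^*q(A-m).
\]
Adding these bounds proves~\eqref{eq:loo}.

\smallskip
Now average~\eqref{eq:loo} over $A$. The event $i\in A$ has probability $1/2$ and
is independent of the set $A-i$. Since $q(A-i)\le q(A)$ and $|\vx^*|\le1$,
\[
\frac{\opt}{2}\le\E[q(A)]+\frac12\sum_ix_i^*\,\E[q(A-i)]\le\frac32\,\E[q(A)],
\]
as required.\qed
\end{proof}

Lemmas~\ref{lem:hetic}, \ref{lem:price} and~\ref{lem:myerson} together prove
Theorem~\ref{thm:het}(a).

\section{Conclusion}\label{sec:conc}

The best liquid welfare ratio of a truthful and individually rational mechanism in
the model of Zheng et al.\ is exactly $1/2$. The same ratio is attainable in the
concave homogeneous model. It is also attainable with private impact factors in
the linear model, if the incentive properties are required only in expectation.

Two questions remain. First, we do not know whether a deterministic mechanism can
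achieve $1/2$ with private impact factors. Second, our bounds for heterogeneous
externalities do not match. The optimal ratio lies between $1/9$ and $1/2$ for
concave budgets, and between $1/8$ and $1/2$ for linear ones. It is open whether
heterogeneity causes any loss at all.

\appendix

\section{Omitted Proofs in Section~\ref{sec:hom}}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Use primes for quantities after the change. We have $D_i'\ge D_i$ and
$d_i'\ge d_i$ at every price, and the other demands are unchanged. Hence
$q'\ge q$. If $q'=q$, then $z_i'\ge z_i$ by~\eqref{eq:z}. If $q'>q$, then every
$j\ne i$ satisfies
\[
z_j'\le D_j(q')\le d_j(q)\le z_j .
\]
Since $|\vz'|=|\vz|=2$, we again get $z_i'\ge z_i$.\qed

\subsection{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

Fix $i$ and $\vv$, and drop the index $i$ from $c_i$, $g_i$ and $\varphi_i$. Let
$x(t)$ and $q(t)$ be her share and the price when she bids $t$. Put $x=x(v_i)$ and
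$q=q(v_i)$. Since $2x\le D_i(q)$ and $c$ is non-increasing,
\begin{equation}\label{eq:cb}
B_i(\vx)=c(x)\ge c(2x)\ge2qx .
\end{equation}
It remains to prove that $p_i\le2qx$.

Suppose that $t\le v_i$ and $x(t)<s<x$. Then $2s$ exceeds her lower demand at the
price $q(t)$ in the run with bid $t$. By~\eqref{eq:sign} and Lemma~\ref{lem:mono},
\[
\min\{tg(2s),c(2s)\}\le2q(t)s\le2qs .
\]
We claim that $c(2s)>2qs$. If $q>0$, then~\eqref{eq:cb} gives
$c(2s)\ge c(2x)\ge2qx>2qs$. If $q=0$, then concavity gives
$c(2s)\ge(1-2s)\varphi(1)>0$, because $2s<2x\le1$. So the first term of the
minimum is at most $2qs$, and
\[
tg(s)\le tg(2s)\le2qs .
\]
Here $g(s)\ge sg(1)>0$. Thus, for $0<s<x$, the set $\{t\in[0,v_i]:x(t)<s\}$ has
measure at most $2qs/g(s)$.

The function $g$ is continuous, concave, non-negative and non-decreasing. It is
therefore absolutely continuous, with $0\le g'(s)\le g(s)/s$ almost everywhere.
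Exchanging the order of integration,
\[
p_i=\int_0^{v_i}\!\int_{x(t)}^{x}g'(s)\,ds\,dt
\le\int_0^xg'(s)\,\frac{2qs}{g(s)}\,ds\le2qx .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:private}}\label{app:private}

Under truthful reports, each charge is either zero or the true budget, and the
allocation is that of Mechanism~\ref{mech:half}. This proves the second sentence
of the theorem.

Fix bidder $i$, with true parameters $(v,\alpha)$, and fix the reports $(b_j,a_j)$
of the others. Let $X(b,a)$ and $P(b,a)$ be her share and her expected payment when
she reports $(b,a)$. The whole item is always allocated, so her true budget is
$\alpha(1-X(b,a))$. Reporting truthfully gives her the expected utility
\[
U=\int_0^vX(t,\alpha)\,dt\ge0 .
\]
We show that no report $(b,a)$ gives more.

\smallskip\noindent{\bf Case 1:} $a\le\alpha$. She can afford every possible
charge. Apply Lemma~\ref{lem:myerson} with $a$ fixed, and then
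Lemma~\ref{lem:mono}. Her expected utility is
\[
vX(b,a)-P(b,a)\le\int_0^vX(t,a)\,dt\le U .
\]

\noindent{\bf Case 2:} $a>\alpha$ and $P(b,a)>0$. With positive probability she is
charged $a(1-X(b,a))$, which exceeds her true budget. Her expected utility is
$-\infty$.

\smallskip\noindent{\bf Case 3:} $a>\alpha$ and $P(b,a)=0$. Her utility is
$vX(b,a)\le v/2$.

Suppose first that at most one competitor has a positive bid, and consider the
report $(t,\alpha)$ with $t>0$. If the resulting price is zero, then
$z_i\ge d_i(0)=1$. If it is positive, the competitors' upper demands sum to at
most $1$, so again $z_i\ge1$. Hence $X(t,\alpha)=1/2$ for all $t>0$, and $U=v/2$.

Suppose instead that two competitors $j$ and $k$ have positive bids, and let
$0\le t<\min\{b_j,b_k\}$. If $X(t,a)>0$, then the price is at most $t$, and so
\[
X(t,a)\le1-\frac{a_j}{2(a_j+t)}-\frac{a_k}{2(a_k+t)} .
\]
Hence $X(0,a)=0$, and $X(t,a)\to0$ as $t\downarrow0$. If $X(b,a)$ were positive, we
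would have $b>0$ and $P(b,a)=\int_0^b[X(b,a)-X(t,a)]\,dt>0$, a contradiction. So her
utility is $0\le U$.\qed

\section{Omitted Proofs in Section~\ref{sec:het}}

\subsection{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

Let $q$ and $(\vy,\vz)$ be the result of the rule on $\vv$. We use the following
observation: the set $K((t,\vv_{-i}),r)$ is the same for all $t\ge r$.

\smallskip\noindent(i) Let $\vv'$ be obtained by raising $v_i$, with result $q'$
and $(\vy',\vz')$. Then $q'\ge q$. We may assume that $y_i>0$, so that
$v_i\ge q>0$.

If $v_i>q$, then $K(\vv',r)=K(\vv,r)=\emptyset$ for $q<r\le v_i$, so $q'=q$. The
sets $K(\cdot,q)$ and $M$ are unchanged, and so is the returned pair.

If $v_i=q$, then
\[
(\vy',\vz')\in K(\vv',q')\subseteq K(\vv',q)=K(\vv,q).
\]
Let $L=\{j\in M:j<i\}$. We claim that $(\vy',\vz')$ lexicographically minimizes the
purchases of the bidders in $L$ over $K(\vv,q)$. If $q'=q$, this holds because $L$
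is an initial segment of $M-i$, the set used by the rule on $\vv'$. If $q'>q$, it
holds because $y_j'=0$ for all $j\in L$. The pair $(\vy,\vz)$ has the same
property, so $\vy$ and $\vy'$ agree on $L$. On $\vv$, the next coordinate minimized
by the rule is the purchase of bidder $i$. Hence $y_i\le y_i'$.

\smallskip\noindent(ii) If $y_i=0$, the integral is zero by (i). Otherwise
$v_i\ge q>0$. For $q<t\le v_i$, we have $K((t,\vv_{-i}),q)=K(\vv,q)$. Lowering a bid
cannot raise the price, so the price on $(t,\vv_{-i})$ is $q$. The set $M$ is also
unchanged, so the rule returns the same pair. The integrand thus vanishes on
$(q,v_i]$, and it is at most $y_i$ on $[0,q]$.

\smallskip\noindent(iii) If $q=0$, the price stays zero. Otherwise,
$K((0,\vv_{-i}),q)$ consists of the pairs in $K(\vv,q)$ in which bidder $i$
purchases nothing. It contains $(\vy,\vz)$, so the price is still $q$. On this
subset her purchase is constant, so deleting $i$ from $M$ does not change the
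lexicographic order. Hence $(\vy,\vz)$ is still the minimizer.\qed

\subsection{Proof of Theorem~\ref{thm:het}(b)}\label{app:linear}

Set $\alpha_{ii}=0$. We use the random partition of~\cite{AFPT} together with the
standard construction of pairwise independent bits. Let
$k=\lceil\log_2(n+1)\rceil$, and label the bidders by distinct non-zero vectors
$\lambda_i\in\mathbb F_2^k$. For a uniform $\sigma\in\mathbb F_2^k$, let
$A=\{i:\langle\lambda_i,\sigma\rangle=1\}$. There are at most $2n$ choices of
$\sigma$, and $\Pr[i\in A,\ j\notin A]=1/4$ for $i\ne j$. In this proof, $\E$ is the
average over $\sigma$.

For each $A$, run the highest-price rule on $\vv_A$ with
\[
\cO_A=\{(\vy,\vz)\ge0:\ |\vy|=1/2,\ |\vz|\le1/2,\ z_i=0\text{ for all }i\in A\}
\]
and with the reduced budgets $B_i^A(\vx)=\sum_{j\notin A}\alpha_{ij}x_j\le B_i(\vx)$.
Denote the result by $q(A)$, $\vy(A)$ and $\vz(A)$. Allocate
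$\vx=\E[\vy(A)+\vz(A)]$, which satisfies $|\vx|\le1$, and charge the
payments~\eqref{eq:pay}.

\paragraph{Incentives.}
If $i\notin A$, the run for $A$ does not depend on $v_i$. If $i\in A$, her share in
that run is $y_i(A)$. By Lemma~\ref{lem:rule}, the mechanism is monotone and
$p_i\le\E[q(A)y_i(A)]$. Since $B_i^A\le B_i$, the chain~\eqref{eq:jensen} holds
again. So the mechanism is truthful and individually rational, and
$\alg\ge\E[q(A)]/2$.

\paragraph{Approximation.}
Let $\vx^*$ be optimal. Fix $A$, let $\vu$ be $\vx^*$ with the coordinates in $A$
set to zero, and put
\[
r=\sum_{i\in A}\min\{v_ix_i^*,B_i(\vu)\}.
\]
We claim that $q(A)\ge r$. We may assume that $r>0$, so that $\vu\ne0$. With
$T=\{i\in A:v_i\ge r\}$, we have
\[
r\le\sum_{i\in T}B_i(\vu)+r\sum_{i\in A\setminus T}x_i^*
\le\sum_{i\in T}B_i(\vu)+r(1-|\vu|).
\]
Hence $\vz=\vu/(2|\vu|)$ satisfies $\sum_{i\in T}B_i(\vz)\ge r/2$. So there is a
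vector $\vy\ge0$ supported on $T$ with $|\vy|=1/2$ and
$ry_i\le B_i(\vz)=B_i^A(\vy+\vz)$ for all $i$. This pair lies in $K(\vv_A,r)$,
which proves the claim.

Let $\ell_i=F_i(\vx^*)$. If $\ell_i>0$, then $B_i(\vu)/B_i(\vx^*)\in[0,1]$, and
therefore
\[
\min\{v_ix_i^*,B_i(\vu)\}\ge\ell_i\cdot\frac{B_i(\vu)}{B_i(\vx^*)} .
\]
Pairwise independence gives $\E[\mathbf 1_{i\in A}B_i(\vu)]=B_i(\vx^*)/4$. Thus
$\E[q(A)]\ge\sum_i\ell_i/4=\opt/4$, and $\alg\ge\opt/8$.

\paragraph{Running time.}
For $r>0$, the set $K(\vv_A,r)$ is non-empty exactly when some admissible $\vz$
satisfies $\sum_{i\in A:v_i\ge r}B_i(\vz)\ge r/2$. The left-hand side is linear in
$\vz$, so it suffices to give the entire gift to one bidder outside $A$. Hence
\[
q(A)=\max_{m\in A,\ j\notin A}\
\min\Big\{v_m,\sum_{i\in A:\,v_i\ge v_m}\alpha_{ij}\Big\},
\]
where an empty maximum is zero. Given $q(A)>0$, the set $K(\vv_A,q(A))$ is a
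polytope defined by $O(n)$ rational constraints. Its lexicographic minimizer is a
vertex, and is found by solving $O(n)$ linear programs. There are at most $2n$
sets $A$, so the allocation is computed in polynomial time.\qed

\section{Myerson's Lemma}

We use the characterization of~\cite{Mye} in the following form.

\begin{lemma}[Myerson's Lemma]\label{lem:myerson}
Fix the functions $w_i$ and $B_i$.
\begin{enumerate}
\item[(1)] Suppose that $W_i(t)=w_i(\vx(t,\vv_{-i}))$ is non-decreasing for all $i$
and $\vv_{-i}$, and that the payments are given by~\eqref{eq:pay}. Then
$v_iW_i(b)-p_i(b,\vv_{-i})$ is maximized at $b=v_i$, where it equals
$\int_0^{v_i}W_i(t)\,dt\ge0$. If the payments are also budget feasible, the
mechanism is truthful and individually rational.
\item[(2)] If a mechanism is truthful and individually rational in expectation,
then the expectation of $w_i(\vx(t,\vv_{-i}))$ is non-decreasing in $t$.
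\end{enumerate}
\end{lemma}

Both parts reduce to the usual quasi-linear statement, because $B_i$ depends only
on the allocation. In~(1), budget feasibility means that no bid leads to a violated
budget. In~(2), individual rationality implies the same with probability one.

\end{document}
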